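# PLANTED-CLIQUE HARDNESS OF SPARSE LOW-RANK COVARIANCE ESTIMATION FROM FINITE-PRECISION SUB-GAUSSIAN QUADRATIC MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A covariance matrix with rank $r$ and $k$ nonzero rows is determined by roughly $kr$ quadratic measurements. With i.i.d. measurement vectors, the known efficient decoders need roughly $k^2$ in the worst case. Under planted clique conjectures, we show that this gap is inherent for *every* efficiently computable sub-Gaussian sampling law, discrete or continuous. No noise is added. The measurements are only rounded, to a polylogarithmic number of bits, and the rank is a larger polylogarithm. Under the standard conjecture, no polynomial-time decoder reaches constant relative error with exponentially small failure probability from $k^2/\mathrm{polylog}(k)$ measurements. Under the partite conjecture, no such decoder even correlates with the truth. Both bounds match convex programming up to logarithmic factors. Under the partite conjecture, a polynomial gap also remains when the eigenvectors decay as a power law with exponent below $1/4$.

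***Index Terms***: Quadratic Sampling, Sparse, Low-Rank, Planted Clique, Universality

## 1. INTRODUCTION

Energy detectors, phase-space tomography and phase retrieval all observe a covariance matrix $\Sigma\in\mathbb R^{n\times n}$ through quadratic forms

$$y_i=a_i^T\Sigma a_i,\qquad i=1,\dots,m. \tag{1}$$

Chen, Chi and Goldsmith [1] studied this model when the $a_i$ have i.i.d. sub-Gaussian entries and $\Sigma$ has rank $r$ and $k$ nonzero rows. Their guarantee for convex recovery has failure probability $e^{-cm}$ and, in the worst case, asks for $m\gtrsim k^2r\log n$. They noted the gap to the $\Theta(kr)$ degrees of freedom, and gave decay conditions under which their bound nearly closes it.

Their model leaves two ways to attack the gap: a better decoder, or a better law for the entries of $a_i$. The second cannot be dismissed by the central limit theorem. The decoder sees every entry of $a_i$, and without noise it could exploit arithmetic structure in those entries. We show that, at limited precision and under planted clique conjectures, neither route succeeds.

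### 1.1. Contributions

We reduce planted clique to recovery from rounded measurements (1), for any efficiently computable sub-Gaussian law. Theorem 1 uses the standard conjecture and excludes guarantees of the type in [1] below $k^2/\mathrm{polylog}(k)$ measurements. Theorem 2 uses the partite conjecture and shows that the measurements look independent of the measurement vectors. It also allows prescribed eigenvector magnitudes.

The proof has two main steps. First, we turn a graph into samples from the given product law, slightly tilted along a hidden sparse direction. This shows that one rank-one component is hidden by noise only polylogarithmically larger than itself. Second, a hidden component can serve as noise for larger ones. We arrange the eigenvalues in layers, each of which doubles the available noise, so a perturbation below the rounding level ends up hiding the whole matrix.

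The hard matrices have growing rank and widely spread eigenvalues. We do not prove hardness for unlimited precision, or for noise-free rank-one measurements.

### 1.2. Related Work

Li and Voroninski [3] and Oymak et al. [4] proved quadratic lower bounds for convex programs that combine the usual penalties. Bahmani and Romberg [5] avoid the gap with nested measurement vectors, whose entries are dependent. For noiseless Gaussian sparse phase retrieval, Arpino and Venkataramanan [6] proved a barrier for low-degree polynomials.

The closest results for all efficient algorithms are those of Brennan and Bresler [7] and Lou, Bresler and Pananjady [8]. From a partite, bipartite form of planted clique, they derive $k^2$ barriers for sparse mixtures of regressions and sparse phase retrieval. These concern Gaussian vectors and noise polynomially larger than the signal. Some limit on precision is natural in our setting, since lattice methods can recover discrete signals from one sufficiently precise measurement [9].

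Several tools are borrowed. The conversion of a graph to a Gaussian matrix follows [7, 10, 11]. Combining a negative spike with a symmetric mixture is an idea of [7]. The signed kernel in Section 4.4 follows the method of [8]. Our amplification step is in the spirit of [12], and absorbing small noise by rounding is familiar from [13].

### 1.3. Organization

Section 2 gives the models and assumptions, and Section 3 states the results. Section 4 contains the proofs. Section 5 concludes.

## 2. SIGNAL MODELS

All parameters are indexed by an integer $s\to\infty$. They are polynomially bounded in $s$ and computable in time polynomial in $s$. An integer $\ell$ with

$$\log^2 s\le \ell\le s^{1/200}$$

controls the precision, the rank and the strength of the hardness assumption. The main example is $\ell=\lceil\log^2 s\rceil$.

### 2.1. Measurement Model

The matrix $A\in\mathbb R^{m\times n}$ has rows $a_i^T$. Its entries are i.i.d. from a fixed sub-Gaussian law $P$ with mean zero and variance one. We assume that $P$ is *computable*: it can be sampled, and its moments evaluated, in polynomial time. As usual for such reductions [7], we allow real arithmetic and Gaussian sampling.

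Write $\mathcal A(\Sigma)=(a_i^T\Sigma a_i)_{i\le m}$. The decoder receives $A$ and

$$y=[\mathcal A(\Sigma)], \tag{2}$$

where $[\cdot]$ rounds each entry to the nearest multiple of $2^{-\ell}$. The rounding error is smaller than every inverse polynomial.

### 2.2. Simultaneous Low-rank and Sparse Covariance Structures

Let $\mathcal S_{k,r}$ be the set of positive semidefinite $n\times n$ matrices with at most $k$ nonzero rows, rank at most $r$, and spectral norm in $[1,2]$. Throughout,

$$\sigma=\ell^{13},\qquad L=4\sigma^2,\qquad r=2\ell L=8\ell^{27},\qquad m_*=s^2\ell^{-64}. \tag{3}$$

We have not optimized the exponents.

### 2.3. Hardness Assumptions

The *advantage* of a test between two distributions is the absolute difference of its acceptance probabilities.

**PC($\ell$).** No randomized polynomial-time test has advantage at least $1/2$, for infinitely many $s$, between $G(\ell s^2,1/2)$ and the same graph with a clique planted on a uniformly random $s$-set.

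**PPC($\ell$).** The same holds when the vertices are divided into $s$ known equal parts and the clique has one uniformly random vertex in each.

The planted clique conjecture and its partite version [7] assert hardness whenever the clique size is asymptotically smaller than the square root of the number of vertices. They give these assumptions for every $\ell$ considered here.

## 3. COMPUTATIONAL LOWER BOUNDS

**Theorem 1.** *Assume PC($\ell$), and let $P$ be any law as in Section 2.1. Let $k=rs$, $n\ge4\ell r^6s^2$ and $s\le m\le m_*$. For every randomized polynomial-time decoder $\hat\Sigma$ for (2) and all large $s$, some $\Sigma\in\mathcal S_{k,r}$ satisfies*

$$\mathbb P\left\{\|\hat\Sigma-\Sigma\|_F>\tfrac12\|\Sigma\|_F\right\}>e^{-m/\ell}.$$

In particular, no efficient decoder has failure probability $Ce^{-cm}$. The partite assumption gives a stronger conclusion.

**Theorem 2.** *Assume PPC($\ell$), and let $P$ be any law as in Section 2.1. Let $p\in\mathbb R^d$ be a unit vector with $\|p\|_\infty^2\le1/s$. Let $k=rd$, $n\ge4\ell r^6sd$ and $m\le m_*$. There is an efficiently samplable random $\Sigma\in\mathcal S_{k,r}$, independent of $A$, with the following properties.*

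1. *Its range is spanned by $r$ disjointly supported eigenvectors, each a signed rearrangement of $p$ padded with zeros.*
2. *There is a random vector $y'$ independent of $A$ such that every polynomial-time test has advantage $o(1)$ between $(A,[\mathcal A(\Sigma)])$ and $(A,y')$.*
3. *For every polynomial-time decoder for (2), the correlation $\langle\hat\Sigma,\Sigma\rangle/(\|\hat\Sigma\|_F\|\Sigma\|_F)$ tends to zero in probability. It is taken to be zero when $\hat\Sigma=0$.*

### 3.1. Worst-Case Analysis

Take $p$ flat with $d=s$. Both theorems then hold up to

$$m_*=\frac{k^2}{64\,\ell^{118}}.$$

For $\ell=\lceil\log^2s\rceil$, this is $k^2/\mathrm{polylog}(k)$ at polylogarithmic rank. For $\ell=\lceil s^\varepsilon\rceil$ with $\varepsilon$ small, the assumption only concerns cliques polynomially below the square-root threshold. The bound is then $k^{2-O(\varepsilon)}$, at rank $k^{O(\varepsilon)}$, with $k^{\Theta(\varepsilon)}$ bits per measurement.

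These bounds are nearly tight when the fourth moment of $P$ exceeds one, as assumed in [1]. By [2], if $m\ge Ck^2\log n$, then with probability $1-Ce^{-cm}$, $\ell_1$ minimization recovers every $\Sigma\in\mathcal S_{k,r}$ from (2) with error $O(2^{-\ell})$. The low-rank RIP-$\ell_2/\ell_1$ of [2], with a union bound over supports, gives exhaustive search the same guarantee for $m\ge C(kr+k\log n)$. The obstruction is therefore computational.

### 3.2. Limits for Compressible Models

The near-optimal bound in [1] assumes, among other things, power-law decay with exponent $\alpha\ge1$. Slow decay is not enough.

**Corollary 1.** *Assume PPC($\lceil\log^2s\rceil$), let $P$ be as in Section 2.1, and fix $0\le\alpha<1/2$. The conclusions of Theorem 2 hold for $p_j\propto j^{-\alpha}$, at polylogarithmic rank, for up to $k^{2-4\alpha}/\mathrm{polylog}(k)$ measurements.*

Indeed, $d=\lceil s^{1/(1-2\alpha)}\rceil$ gives $\|p\|_\infty^2\le d^{2\alpha-1}\le1/s$. For $\alpha<1/4$, the bound is polynomially larger than $kr$.

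### 3.3. Applications to Sparse Phase Retrieval

The rank-one step of the proof (Proposition 1) gives the following.

**Corollary 2.** *Assume PPC($\ell$), and let $P$ be as in Section 2.1. There is a random $s$-sparse unit vector $x$, in dimension $4\ell r^5s^2$, with the following property. For $m\le m_*$, the data $(a_i,(a_i^Tx)^2+\sigma N_i)_{i\le m}$, with independent standard normal $N_i$, cannot be distinguished in polynomial time, beyond advantage $o(1)$, from data whose labels are independent of the $a_i$.*

## 4. PROOFS OF THEOREMS 1 AND 2

We treat the *standard case* (Theorem 1, with $d=s$ and $p$ flat) and the *partite case* (Theorem 2) together. Constants $c,C$ depend only on $P$, and $s$ is large. The letter $N$ denotes a fresh standard normal variable or vector. The standard normal law and density are $\gamma$ and $\varphi$. We put $I=[-\sqrt\ell,\sqrt\ell]$.

A quantity is *negligible* if it is $s^{-\omega(1)}$, as $e^{-c\ell}$ is. We write $\approx$ when two measures, or the laws of two variables, are at negligible $L^1$ distance.

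For finite measures, let $d_H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. It satisfies $d_H^2\le\|\mu-\nu\|_1$ and does not increase under Markov kernels. If $\mu$ is a probability measure, normalizing $\nu$ at most doubles it. The $m$-fold products of two probability measures are within total variation $\sqrt m\,d_H$.

### 4.1. Small Perturbations of the Gaussian

Let $H_j(u)=\mathbb E(u+iN)^j$ be the Hermite polynomials. By Minkowski's inequality, $|H_j(u)|\le(|u|+\sqrt j)^j$.

**Lemma 1.** *Let $c_0=1$, and let $c_1,\dots,c_\ell$ be real with $|c_j|\le\eta\ell^{-j}$, where $\eta\le1$. Put*

$$q=\varphi\sum_{j\le\ell}c_jH_j,\qquad Q(t)=\sum_{j\le\ell}c_j(it)^j,$$

*so that $q$ has Fourier transform $e^{-t^2/2}Q(t)$.*

*(a) On $I$ we have $|q/\varphi-1|\le\eta/2$. The normalized restriction $\bar q$ of $q$ to $I$ is an efficiently samplable density, and $\bar q\approx q$.*

*(b) If $c_1=0$, then $|Q(t)|\le e^{t^2/4}$ for all real $t$.*

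*(c) Let $\Phi(t)=1+\sum_{j\ge1}c_j(it)^j$, with real $c_j$, be analytic with $|\Phi-1|\le\eta$ on the disc $|t|\le\ell$. Then its coefficients satisfy the hypothesis, and $Q-\Phi$ is negligible on $I$. In this case we write $q_\Phi$ for $q$.*

*Proof.* On $I$ we have $|q/\varphi-1|\le\eta\sum_{j\ge1}(2/\sqrt\ell)^j\le\eta/2$. Also $\|q/\varphi\|_{L^2(\gamma)}^2=\sum_j j!\,c_j^2\le2$. By Cauchy–Schwarz, $|q|$ has negligible mass outside $I$. Rejection sampling from $\gamma$ produces $\bar q$. This proves (a).

For (b), $|Q(t)|\le1+2t^2/\ell^2$ when $|t|\le\ell/2$. Otherwise $|Q(t)|\le(1+|t|/\ell)^\ell\le e^{|t|}\le e^{t^2/4}$. Part (c) follows from Cauchy's estimate. ∎

We also use the following *Fourier criterion*. Suppose two signed densities have integral one and negligible negative parts, and one has negligible mass outside an interval of polynomial length. If their Fourier transforms differ negligibly in $L^1$, then so do the densities. Fourier inversion gives this on the interval, and only negligible mass is left outside it.

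### 4.2. A Gaussian Source with Small Advantage

Set $n_0=4\ell s^2$, $\lambda=s/\ell$ and $B=r^5$. A *null* matrix is an $n_0\times n_0$ matrix $W$ of independent standard normals. A *spiked* matrix is

$$M=\lambda x_0x_0^T+W,\qquad x_0=\mathbf 1_S/\sqrt s.$$

In the standard case, $S$ is a uniform $s$-set. In the partite case, it has one uniform element in each of $s$ equal parts.

**Lemma 2.** *Under the relevant assumption, every polynomial-time test has advantage $o(1/r)$ between $B$ independent null matrices and the same list with a uniformly chosen member spiked.*

*Proof.* We first turn the input graph into a matrix that is either null or spiked with strength $2\lambda$.

*Planting the diagonal.* In the standard case, regard all vertices as one part. For a part of size $h$, draw $J\sim\mathrm{Bin}(4h,1/2)$. The event $J<h$ is negligible. Add $3h$ new vertices, with fair coins for all new edges. Put loops on the old vertices and on $J-h$ new ones, and permute the part uniformly. Under the null, all edge and loop bits are now independent and fair.

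Under the alternative, we want the clique vertices to have loops and all other loop bits to be fair. Given the values of $J$, our output has exactly this law, so it suffices to compare the laws of $J$. In the standard case the desired law is $s+\mathrm{Bin}(4h-s,1/2)$, at total variation distance $O(s/\sqrt h)=o(1)$. In the partite case the likelihood ratio in each part is $J/(2h)$. The total $\chi^2$ divergence is then $(1+1/(4h))^s-1=o(1)$.

*Passing to Gaussians.* Let $\mu=2\sqrt2/\ell$. Replace each 1 by a sample of $\mathcal N(\mu,1)$. Replace each 0 by a sample with density proportional to $(2\varphi(u)-\varphi(u-\mu))_+$. The discarded negative part is negligible, so a fair bit becomes $\approx\gamma$.

Call the resulting symmetric matrix $Y$. For $i<j$, set $M_{ij},M_{ji}=(Y_{ij}\pm N_{ij})/\sqrt2$, and set $M_{ii}=(Y_{ii}+N_{ii})/\sqrt2$. Up to total variation $o(1)$, the result is $W$ or $2\lambda x_0x_0^T+W$.

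*Amplification.* Suppose a test $D$ on lists has advantage at least $\delta=\varepsilon/r$ infinitely often, with $\varepsilon>0$ fixed. Let $f_b(M)$ be its acceptance probability with $M$ in position $b$ and null matrices elsewhere, minus its null acceptance probability. Let

$$f=\Big(\frac1B\sum_b f_b\Big)^2\in[0,1].$$

Under the null, Bessel's inequality gives $\sum_b\mathbb Ef_b^2\le1$, so $\mathbb Ef\le1/B$. For a spiked matrix, $\mathbb Ef\ge\delta^2$. Define

$$\Psi(M)=\mathbb E_{\Pi,W'}\,f\Big(\tfrac12\Pi M\Pi^T+\tfrac{\sqrt3}2W'\Big),$$

where $W'$ is null and $\Pi$ is a uniform permutation preserving the parts. Under the null, $\mathbb E\Psi\le1/B=o(\delta^4)$.

Now fix $x_0$ and let $M=2\lambda x_0x_0^T+W$. Then $\Psi=\mathbb E_{W'}\bar f(\frac12W+\frac{\sqrt3}2W')$, where

$$\bar f(W)=\mathbb E_\Pi f\big(\Pi(\lambda x_0x_0^T+W)\Pi^T\big)$$

has mean at least $\delta^2$. Borell's reverse hypercontractive inequality [14] implies

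$$\mathbb E\,g_1(W_1)g_2(W_2)\ge(\mathbb Eg_1)^2(\mathbb Eg_2)^2$$

for $[0,1]$-valued functions and standard Gaussian vectors with correlation $1/2$. If $\{\Psi<\delta^4/100\}$ has probability $\pi$, this gives $\pi\delta^4/100\ge\pi^2\delta^4$. Hence $\pi\le1/100$.

Polynomially many runs of $D$ estimate $\Psi$ to within $\delta^4/400$. Thresholding at $\delta^4/200$ then detects the clique with advantage $0.99-o(1)$, a contradiction. ∎

### 4.3. Tilting an Arbitrary Product Law

Let $F_{\mu,V}$ be the density of $\frac12\mathcal N(\mu,V)+\frac12\mathcal N(-\mu,V)$ with respect to $\gamma$. Let $n_1=4\ell sd$.

**Lemma 3.** *Let $m\le2m_*$. Suppose $|\mu_i|\le\ell^{-4}$ and $|V_i-1|\le\ell^{-6}$ for $i\le m$, with $\mu_i=0$ in the standard case. A polynomial-time procedure maps $M$ and these numbers to an $m\times n_1$ matrix with the following properties, up to negligible total variation.*

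*(a) If $M$ is null, the entries are i.i.d. from $P$.*

*(b) If $M$ is spiked, there is a random signed rearrangement $x$ of $p$, padded with zeros, given which the rows are independent. Row $i$ is within Hellinger distance $C\ell^4/s$ of the measure*

$$F_{\mu_i,V_i}(x^Ta)\,P^{\otimes n_1}(da).$$

*The law of $x$ is efficiently samplable and does not depend on the $\mu_i$ or $V_i$.*

*Proof.* Put $\rho=\ell^{-2}$ and $\omega=\sqrt{1-\rho^2}$. Let $\mu_i'=\mu_i/\rho$ and $V_i'=1+(V_i-1)/\rho^2$. Then $|\mu_i'|$ and $|V_i'-1|$ are at most $\ell^{-2}$.

**Step 1: weights.** Split the coordinates of $p$ into $s$ groups whose squared norms $e_b$ lie in $[1/(2s),2/s]$. To do so, take them in decreasing order of magnitude and add each to the currently lightest group. The upper bound is immediate. If some group ends above $1/s$, it has at least two members and exceeded $1/(2s)$ before its last addition. It was then the lightest, which gives the lower bound. Otherwise every $e_b$ equals $1/s$.

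For a coordinate $j$ in part $b$, put $t_j=\sqrt{se_b/2}\le1$. In the standard case put $t_j=1/\sqrt2$. Multiply $M_{ij}$ by $t_it_j$ and add independent Gaussian noise to restore unit variance. In the spiked case this gives

$$M'=\tfrac\lambda2\bar x\bar x^T+W,$$

where $\bar x$ is a unit vector supported on $S$ with entries $\sqrt{e_b}$.

**Step 2: Gaussian rows.** Let $G_1$ be an $m\times n_0$ standard Gaussian matrix. Let $K$ be diagonal with entries $\kappa_i=\sqrt{2V_i'-1}-1$.

In the standard case let $G_2=0$. In the partite case assign the rows cyclically to the parts. If row $i$ is assigned to part $b$, give it independent entries $\pm\mu_i'\sqrt{2/e_b}$ on that part and zeros elsewhere. Then $(G_2\bar x)_i=\pm\sqrt2\mu_i'$, with independent fair signs.

Up to a permutation, $G_2$ is block diagonal. Its blocks have both dimensions at most $4\ell s$, and entries at most $2\ell^{-2}\sqrt s$ in magnitude. Standard norm bounds [15] show that, except with negligible probability,

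$$\|KG_1+G_2\|\le C\ell^{-2}\sqrt{n_0}\le\lambda/2.$$

Put $G=2(KG_1+G_2)/\lambda$. With a fresh Gaussian matrix $W''$, form

$$\Gamma=\frac1{\sqrt2}\Big(G_1+GM'+(\mathrm{Id}-GG^T)^{1/2}W''\Big).$$

Given $G_1$ and $G_2$, the matrix $W'=GW+(\mathrm{Id}-GG^T)^{1/2}W''$ is standard Gaussian. So $\Gamma$ is standard Gaussian when $M$ is null. When $M$ is spiked,

$$\sqrt2\,\Gamma=G_1+W'+(KG_1\bar x+G_2\bar x)\bar x^T.$$

The rows of $\Gamma$ are independent, and are standard Gaussian orthogonally to $\bar x$. The component along $\bar x$ is independent of the rest. Given its sign, it has mean $\pm\mu_i'$ and variance $((1+\kappa_i)^2+1)/2=V_i'$.

Next define an isometry $O:\mathbb R^{n_0}\to\mathbb R^{n_1}$. It sends each basis vector in part $b$ to its own normalized copy of group $b$ of $p$, and multiplies all output coordinates by independent fair signs. In the standard case it only applies the signs. Replace each row $g$ by $Og+(\mathrm{Id}-OO^T)N$, and set $x=O\bar x$.

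Row $i$ now has density $F_{\mu_i',V_i'}(x^Tg)$ with respect to $\gamma^{\otimes n_1}$. By Hoeffding's inequality, except with negligible probability,

$$\|x\|_\infty^2\le\frac1s,\qquad\sum_jx_j^4\le\frac1s,\qquad\Big|\sum_jx_j^3\Big|\le\frac\ell s. \tag{4}$$

**Step 3: a scalar channel.** Let $\chi$ be the characteristic function of $P$. Since $P$ is sub-Gaussian, $\Phi(t)=1/\chi(\rho t)$ satisfies Lemma 1(c), with $c_1=0$. Let $Q$ be its Taylor polynomial. Take $a\sim P$ and $\zeta\sim\bar q_\Phi$ independently.

The transform $\chi(\rho t)Q(t)e^{-t^2/2}$ is negligibly close to $e^{-t^2/2}$ on $I$, and is bounded by $e^{-t^2/4}$ everywhere. The Fourier criterion gives

$$\rho a+\zeta\approx\gamma. \tag{5}$$

On input $g$, our channel proposes $a\sim P$ and accepts with probability

$$\min\left\{1,\frac{\bar q_\Phi(g-\rho a)}{2\varphi(g)}\right\}.$$

It makes at most $\ell$ attempts. The ratio is at most one whenever $a\in I$. Hence, for $g\sim\gamma$, an accepted first attempt has measure $\approx\frac12P(da)\bar q_\Phi(g-\rho a)\,dg$. By (5), the acceptance probability is negligibly close to $1/2$ outside a negligible set of inputs. Thus

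$$(\text{input},\text{output})\approx(\rho a+\zeta,a). \tag{6}$$

Apply this channel independently to every entry. Then (6) proves (a).

**Step 4: the channel along $x$.** Let $\zeta$ now be a vector of independent copies. We claim that

$$d_H(x^T\zeta,\ \omega N)\le C\ell^4/s. \tag{7}$$

Replace $\bar q_\Phi$ by $q_\Phi$ in every coordinate, at negligible cost. The signed density of $x^T\zeta/\omega$ then has transform $e^{-t^2/2}R(t)$, where

$$R(t)=e^{-\rho^2t^2/(2\omega^2)}\prod_jQ(x_jt/\omega).$$

By Lemma 1(b), this transform is bounded by $e^{-t^2/4}$ on the real line. For complex $|t|\le1$,

$$\log Q(t)=\rho^2t^2/2+c_3(it)^3+O(|t|^4).$$

The quadratic terms cancel in $\log R$. So (4) gives $|R-1|\le C\ell^4/s$ on $|t|\le\ell$. By the Fourier criterion, $x^T\zeta/\omega\approx q_R$, and Lemma 1(a) yields (7).

Finally, let $F=F_{\mu_i',V_i'}$. It satisfies $F(w)\le2e^{w^2/\ell}$. Thus $F_0=F\mathbf 1_I\le6$, and $\mathbb E(F-F_0)(w)$ is negligible whenever $w$ has bounded sub-Gaussian norm. Multiply the product form of (6) by $F_0(x^Tg)$. This shows that the output row has law

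$$\approx\mathbb E_\zeta F_0(\rho x^Ta+x^T\zeta)\,P^{\otimes n_1}(da).$$

Replacing $x^T\zeta$ by $\omega N$ costs at most $\sqrt6$ times the distance in (7). Restoring $F$ then has negligible cost. By reversibility of the Ornstein–Uhlenbeck kernel, $\mathbb EF(\rho z+\omega N)=F_{\mu_i,V_i}(z)$. This proves (b). ∎

### 4.4. Hiding One Component

Define

$$\tau(z)=\begin{cases}1&\text{in the partite case},\\ e^{z^4/(2\sigma^2)}\mathbf 1_I(z)&\text{in the standard case}.\end{cases}$$

Let $\nu$ be the probability law proportional to $\tau\gamma$. From now on, $x\in\mathbb R^{Bn_1}$ is the vector of Lemma 3, placed in a uniformly chosen one of $B$ blocks. Let $P_x$ be the probability law proportional to $\tau(x^Ta)P^{\otimes Bn_1}(da)$. Squares of vectors are taken entrywise.

**Proposition 1.** *Let $m\le2m_*$. Let $\tilde A$ have i.i.d. rows from $P_x$. Independently, let $A$ have i.i.d. entries from $P$ and let $Z\sim\nu^{\otimes m}$. Under the relevant assumption, every polynomial-time test has advantage $o(1/r)$ between*

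$$(\tilde A,\ (\tilde Ax)^2+\sigma N)\qquad\text{and}\qquad(A,\ Z^2+\sigma N).$$

*Proof.* Start from the list in Lemma 2. We draw i.i.d. triples $(y_i,\mu_i,V_i)$ as below, apply Lemma 3 to every matrix with these same parameters, and concatenate the outputs. Write $z=x^Ta$.

*Standard case.* Put $\mu=0$ and $V(y)=(1-2y/\sigma^2)^{-1}$. Draw $y$ with density proportional to $\varphi(y/\sigma)V(y)^{1/2}$ on $\sigma I$. Since $F_{0,V}(z)=V^{-1/2}e^{yz^2/\sigma^2}$, the ideal joint measure of $(a,y)$ has density proportional to

$$\varphi(y/\sigma)\,e^{yz^2/\sigma^2}=e^{z^4/(2\sigma^2)}\,\varphi\big((y-z^2)/\sigma\big),\qquad y\in\sigma I,$$

with respect to $P^{\otimes Bn_1}(da)\,dy$. The left side shows that imposing $z\in I$ removes negligible mass. The right side shows that dropping the restriction on $y$ then adds negligible mass. We obtain $a\sim P_x$ and $y=z^2+\sigma N$. The same calculation with Gaussian $z$ shows that the marginal of $y$ is $\approx Z^2+\sigma N$.

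*Partite case.* Let $\theta=\ell^{-5}$. Draw $u\sim\gamma$ conditioned on $I$, and put $\mu=\theta|u|$ and $V=1-\theta^2$. By Bayes' formula for a bivariate Gaussian, the ideal joint measure is, up to negligible error,

$$a\sim P^{\otimes Bn_1},\qquad|u|=\big|\theta z+\sqrt{1-\theta^2}\,N\big|.$$

After rescaling, we know $|v|$ for a variable $v\sim\mathcal N(\theta'z,1)$, where $\theta'=\theta/\sqrt{1-\theta^2}$. Let $q_v$ be the signed density of Lemma 1 with coefficients

$$c_j(v)=\frac{H_{2j}(v)}{j!\,(\sigma\theta'^2)^j}.$$

These are even in $v$. Since $\sigma\theta'^2\ge\ell^3$, we have $|c_j(v)|\le(12/\ell^2)^j\le\ell^{-j}$ whenever $|v|\le2\sqrt\ell$. Draw $y/\sigma$ from $\bar q_v$.

Fix $z\in I$. The bound $\|H_{2j}(v)\|_{L^2}\le(25\ell)^j$ gives $\mathbb E\|q_v\|_1^2\le2$. By Cauchy–Schwarz, the truncation of $u$ has negligible effect, so the law of $y/\sigma$ is $\approx\mathbb Eq_v$. Since $\mathbb EH_{2j}(v)=(\theta'z)^{2j}$,

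$$\mathbb Eq_v(w)=\varphi(w)\sum_{j\le\ell}\frac{(z^2/\sigma)^j}{j!}H_j(w)\approx\varphi(w-z^2/\sigma).$$

The omitted terms have $L^1$ norm at most $(\sum_{j>\ell}1/j!)^{1/2}$. Thus $y\approx z^2+\sigma N$. Taking $z$ Gaussian again identifies the marginal of $y$.

In both cases, a null list produces the second distribution of the proposition, up to negligible error. A spiked list produces the first, up to total variation

$$C\sqrt m\,\ell^4/s\le C'\ell^{-28}=o(1/r).$$

Lemma 2 completes the proof. ∎

Corollary 2 is the partite case with $p$ flat.

### 4.5. Removing the Noise

**Lemma 4.** *For i.i.d. $Z_1,\dots,Z_L\sim\nu$, there is an efficiently samplable $\xi$, independent of $N$, such that*

$$\sigma N+\sum_{j\le L}Z_j^2\approx2\sigma N+\xi.$$

*Proof.* Let $v=\mathrm{Var}(Z_1^2)\in[1,3]$. The variable $Z_1^2-\mathbb EZ_1^2$ is sub-exponential, uniformly in $s$. On a fixed complex disc, its log-characteristic function is therefore $-vt^2/2+\psi(t)$, with $|\psi(t)|\le C|t|^3$.

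Let $X=N+\sigma^{-1}\sum_j(Z_j^2-\mathbb EZ_j^2)$. Its transform is bounded by $e^{-t^2/2}$ on the real line. On $I$ it equals

$$e^{-(4v+1)t^2/2}\,e^{L\psi(t/\sigma)}.$$

Put $b=\sqrt{4v-3}\in[1,3]$ and $\Phi(t)=e^{L\psi(t/(b\sigma))}$. On $|t|\le\ell$ we have $|\Phi-1|\le C\ell^3/\sigma\le1$. Let $Q$ be the Taylor polynomial of $\Phi$, and take $\zeta\sim\bar q_\Phi$.

With $q_\Phi$ in place of $\bar q_\Phi$, the transform of $2N+b\zeta$ is $e^{-(4v+1)t^2/2}Q(bt)$. It is negligibly close to that of $X$ on $I/3$, and is bounded by $e^{-2t^2}$ everywhere. Hence $X\approx2N+b\zeta$. Take $\xi=\sigma b\zeta+L\,\mathbb EZ_1^2$. ∎

**The hard matrix.** Let $x_1,\dots,x_r$ be independent copies of $x$, on disjoint sets of $Bn_1$ coordinates. This uses $4\ell r^6sd$ coordinates. Any further columns of the measurement matrix are drawn independently from $P$. With an independent $\beta$ uniform on $[1,2]$, set

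$$w_j=2^{\lfloor(j-1)/L\rfloor},\qquad\Sigma=\beta\,2^{1-2\ell}\sum_{j=1}^rw_jx_jx_j^T. \tag{8}$$

Then $\|\Sigma\|=\beta$ and $\Sigma\in\mathcal S_{k,r}$. Property 1 of Theorem 2 holds by construction.

**The hybrids.** For each $i\le r$, take independent copies $\tilde A_i,A_i,Z_i$ of the objects in Proposition 1, with $\tilde A_i$ based on $x_i$. For $0\le j\le r$, let $\mathcal H_j$ consist of the matrix

$$(A_1,\dots,A_j,\tilde A_{j+1},\dots,\tilde A_r)$$

and the labels

$$Y=\sigma N+\sum_{i\le j}w_iZ_i^2+\sum_{i>j}w_i(\tilde A_ix_i)^2.$$

Apply Lemma 4 entrywise, once for each completed layer of $L$ equal weights. This gives

$$\sigma N+\sum_{i<j}w_iZ_i^2\approx w_j\sigma N+\xi_j,$$

with $\xi_j$ efficiently samplable and independent of $N$.

Given a challenge $(A^*,Y^*)$ from Proposition 1, put $A^*$ in position $j$. Generate all other positions, including their vectors $x_i$. This is efficient because $P_{x_i}$ can be sampled by rejection. Output the labels

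$$w_jY^*+\xi_j+\sum_{i>j}w_i(\tilde A_ix_i)^2.$$

The result is $\approx\mathcal H_{j-1}$ or $\approx\mathcal H_j$, according to the type of challenge. Choose $j$ uniformly. A test with advantage $\varepsilon$ between $\mathcal H_0$ and $\mathcal H_r$ then has advantage $\varepsilon/r$ on the challenge, up to negligible error. Proposition 1 forces $\varepsilon=o(1)$.

**Rounding.** Map $Y$ to $y=[\beta2^{1-2\ell}Y]$. In $\mathcal H_0$, the term $\sigma N$ changes each entry before rounding by at most $\delta=4\sigma\sqrt\ell\,2^{-2\ell}$, except with negligible probability.

For fixed $t\ge0$, the probability that $\beta t$ is within $\delta$ of a rounding boundary is at most $34\delta2^\ell$. Indeed, it is zero if $t<2^{-\ell}/8$, and otherwise it is at most $2\delta(t2^\ell+2)/t$. This is negligible, so deleting $\sigma N$ changes the rounded labels only with negligible probability.

Write $\tilde A=(\tilde A_1,\dots,\tilde A_r)$, with measurement operator $\tilde{\mathcal A}$. Let $(A,y')$ be the rounded output of $\mathcal H_r$. We have shown that, for up to $2m_*$ rows, polynomial-time tests have advantage $o(1)$ between

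$$(\beta,\tilde A,[\tilde{\mathcal A}(\Sigma)])\qquad\text{and}\qquad(\beta,A,y'). \tag{9}$$

Here $A$ is independent of $(\beta,y')$. In the partite case $\tau=1$, so $\tilde A$ has i.i.d. entries from $P$ and is independent of $\Sigma$. This proves property 2 of Theorem 2.

### 4.6. From Testing to Estimation

Use $m+\ell\le2m_*$ rows in (9), and run the decoder on the first $m$. Let $U$ be the off-diagonal part of the symmetrization of $\hat\Sigma/\|\hat\Sigma\|_F$, with $U=0$ if $\hat\Sigma=0$. Both $\mathrm{tr}\,\Sigma$ and $\|\Sigma\|_F$ are known functions of $\beta$, so we can compute

$$\Theta=\frac1\ell\sum_{i=m+1}^{m+\ell}\frac{y_i-\mathrm{tr}\,\Sigma}{\|\Sigma\|_F}\;a_i^TUa_i.$$

Under the second distribution in (9), the summands are conditionally independent and centered, given $U$ and $\beta$. Their variances are bounded, because $\mathbb EZ^2=1+O(\sigma^{-2})$ and $\mathrm{tr}\,\Sigma\le\sqrt r\|\Sigma\|_F$. Hence $\Theta\to0$ in probability.

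Now suppose the last $\ell$ rows have i.i.d. entries from $P$ and labels as in (2). Since $U$ has zero diagonal,

$$\mathbb E\big[(a^T\Sigma a-\mathrm{tr}\,\Sigma)\,a^TUa\big]=2\langle\Sigma,U\rangle.$$

The summands have bounded variance by the Hanson–Wright inequality [15]. Also $\|\mathrm{diag}\,\Sigma\|_F\le\|\Sigma\|_F/\sqrt s$. Therefore

$$\Theta-\frac{2\langle\hat\Sigma,\Sigma\rangle}{\|\hat\Sigma\|_F\|\Sigma\|_F}\longrightarrow0\quad\text{in probability}. \tag{10}$$

**Proof of Theorem 2.** Only property 3 remains. Suppose the correlation had magnitude at least $\varepsilon$ with probability at least $\varepsilon$, infinitely often. By (10), the test $|\Theta|\ge\varepsilon$ would distinguish the two distributions in (9). ∎

**Proof of Theorem 1.** Here $\tilde A$ depends on $\Sigma$, but the dependence has small relative entropy. For $z=x^Ta$ under the product law,

$$\mathbb E(\tau(z)-1)^2\le\sigma^{-4}\mathbb Ez^8+\mathbb P\{z\notin I\}\le C\sigma^{-4}.$$

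Relative entropy is at most the $\chi^2$ divergence, and it adds over independent blocks. So, given $x_1,\dots,x_r$, each row of $\tilde A$ has relative entropy at most

$$Cr\sigma^{-4}\le C'\ell^{-25}$$

with respect to the product law. By Pinsker's inequality, the last $\ell$ rows are within $o(1)$ of untilted rows. Thus (10) still holds.

Suppose that, for infinitely many $s$, a decoder fails with probability at most $e^{-m/\ell}$ on every $\Sigma\in\mathcal S_{k,r}$. For any event $E$, data processing gives

$$\tilde{\mathbb P}(E)\le\frac{\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)+\log2}{\log(1/\mathbb P(E))}.$$

Apply this conditionally on $\beta,x_1,\dots,x_r$. On the tilted rows, the decoder fails with probability at most $C'\ell^{-24}+\ell/m=o(1)$. When it succeeds, its correlation with $\Sigma$ is at least $\sqrt3/2$. The test $\Theta\ge1$ therefore has advantage $1-o(1)$ in (9), a contradiction. ∎

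## 5. CONCLUSIONS

Under planted clique conjectures, the quadratic dependence on sparsity in [1] cannot be removed by changing the decoder or the computable sub-Gaussian sampling law. This holds at polylogarithmic rank, with no error beyond superpolynomially fine rounding. The standard conjecture excludes recovery with exponentially small failure probability, and the partite conjecture excludes weak recovery.

The argument relies on many eigenvalue scales, so it does not cover noise-free recovery of rank-one or well-conditioned matrices. It also leaves open whether weak recovery can be excluded under the standard conjecture alone.
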